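# Partially Separable Non-Convex Optimization Without Shared Randomness: Near-Tight Round Complexity on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-convex problems in which every node of a network owns a block of variables and every loss couples only neighboring blocks. Guarantees such as that of DISC-ADMM show that some iterate is nearly stationary, but do not tell the nodes which one. We study the number of rounds needed to output one such point without shared randomness. On every graph, every $T$-round algorithm has worst-case expected squared gradient at least $\lambda_{\mathcal G}(T)L\Delta/100$. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\lambda_{\mathcal G}(T)$ is a weighted Dirichlet eigenvalue of the balls of radius $T$. On every bounded-degree graph, we match this bound up to a constant factor in the relative accuracy $\epsilon$ and a factor $O(\log\log(1/\epsilon))$ in the rounds. The matching algorithm uses a known graph, exact losses, and unlimited computation and message size. In this model, a bounded-degree family has size-independent round complexity if and only if it has Property A, and every rate $T^{-b}$ with $0<b\le2$ is optimal for some family.

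## I. Introduction

Many estimation and control problems over networks have a non-convex objective that is partially separable: each node holds its own variable, and its loss depends only on that variable and those of its neighbors. Gradients can then be computed by local exchanges. It is natural to expect that a stationary point can be found in a number of rounds that does not grow with the network.

Kumar, Rajawat, and Palomar [1] treat such problems with the fully decentralized version of DISC-ADMM. Their Theorem 1 states that one of the first $T$ iterates is $O(E_T+1/T)$-stationary, where $E_T$ is the average squared gradient error. Their constants depend on the number of nodes. With exact gradients and bounded degrees, the proximal gradient method has a best-iterate rate of $O(1/T)$ without this dependence.

In practice, the network must output a single point. The index of the best iterate is a global quantity, and there is no fusion center to compute it. Algorithm 2 of [1] instead lets each node stop when its own update is small. Can the guarantee be extended to the last iterate, or to some local stopping rule, with size-independent constants? More generally, what is the best rate for a single output on a given network?

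This paper answers these questions, up to the factors stated below, for algorithms that are deterministic or use private randomness. The contributions are as follows.

- We prove a lower bound on every graph in terms of one spectral quantity, the *escape rate*. It holds with scalar variables, exact losses, no delays, and unlimited computation and message size.
- We give an algorithm that matches it on every bounded-degree graph, up to a constant in the accuracy and a doubly logarithmic factor in the rounds. The algorithm needs a known graph and exact losses, and only its rounds are counted.
- On cubic expanders with $K$ nodes, even a small constant accuracy takes $\Omega(\log K)$ rounds, so the first question has a negative answer. On grids of fixed dimension, the optimal rate is $T^{-2}$ until $T$ reaches the order of the diameter.

The restriction on randomness is necessary. With a shared seed, the nodes can output a random proximal gradient iterate and obtain the rate $O(1/T)$ in expectation. We show, however, that a shared seed does not remove the lower bound on expanders if the failure probability must be below $1/(16K)$.

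The notation is as follows. The norm $\|\cdot\|$ is Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. The set of nodes within $r$ hops of $u$ is $B_r(u)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

### A. Fully decentralized architecture

Let $\mathcal G=(\mathcal K,\mathcal E)$ be a connected graph with $K\ge2$ nodes. Let $\mathcal N_k=B_1(k)$ and $D=\max_k|\mathcal N_k|$. Node $j$ owns a finite-dimensional block $z_j$, and the objective is

$$F(z)=g(z)+h(z)=\sum_k g_k(z_{\mathcal N_k})+\sum_j h_j(z_j).\tag{1}$$

An *instance* consists of (1) and a starting point $z^0$, subject to the following assumptions.

**A1.** Each $g_k$ is $L$-smooth, and each $h_j$ is closed, proper, and convex.

**A2.** The gap $\Delta=F(z^0)-\inf F$ is finite.

This is the decentralized problem of [1], with constraints absorbed into $h_j$ and smooth regularizers into $g_j$. As in [1], stationarity is measured by

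$$\vartheta(z)=\min_{v\in\partial h(z)}\|\nabla g(z)+v\|^2 .$$

### B. Communication model

We use the LOCAL model [2], with $\mathcal G$ and $L$ known to all nodes. Node $k$ initially holds $g_k,h_k,z_k^0$ and a random string, and the strings are independent. In a *$T$-round algorithm*, the output $z_j$ is an arbitrary function of the data and strings in $B_T(j)$, measurable in the strings. This includes synchronous exact DISC-ADMM with any local stopping rule.

Let $\mathsf T_{\mathcal G}(\epsilon)$ be the least $T$ for which some $T$-round algorithm guarantees $\mathbb E\,\vartheta(z)\le\epsilon L\Delta$ on all instances.

### C. Escape rate

Take edge weights $w_{ij}\ge0$, not all zero, and put $w_i=\sum_jw_{ij}$. For $f\in\mathbb R^K$, define

$$Q(f)=\sum_{\{i,j\}\in\mathcal E}w_{ij}(f_i-f_j)^2=\langle Wf,f\rangle,\qquad \|f\|_w^2=\sum_iw_if_i^2,$$

where $W$ is the weighted Laplacian. The *escape rate* $\lambda_{\mathcal G}(r)$ is the largest $\lambda$ for which some weights satisfy

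$$Q(f)\ge\lambda\|f\|_w^2\quad\text{for every }f\text{ supported in a ball of radius }r.\tag{2}$$

The maximum exists by compactness. It measures how quickly a reversible random walk on $\mathcal G$ can leave all balls of radius $r$. It is non-increasing, equals $1$ at $r=0$, and vanishes once a ball covers the graph. Its inverse is

$$R_{\mathcal G}(\lambda)=\min\{r\in\mathbb Z_{\ge0}:\lambda_{\mathcal G}(r)\le\lambda\}.$$

## III. Hard Instances and a Cluster Surrogate Algorithm

### A. Hard instances via random phases

Normalize the weights so that $\sum_iw_i=1$. Nodes of weight zero receive the zero loss, and their variables are ignored. At the other nodes, write $x_k=z_k/\sqrt{w_k}\in\mathbb R$. Take $h=0$, $z^0=0$, and

$$g_k=\frac14\sum_jw_{kj}(x_k-x_j)^2+\mu w_k\,(a_k\sin x_k-b_k\cos x_k).\tag{3}$$

The first term is $1$-smooth in $z$, because

$$\tfrac12\sum_jw_{kj}(x_k-x_j)^2\le\sum_jw_{kj}(x_k^2+x_j^2)\le\|z_{\mathcal N_k}\|^2 .$$

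With $\psi_k(x)=a_k\cos x+b_k\sin x$, we have

$$e_k:=\frac{\partial F}{\partial x_k}=(Wx)_k+\mu w_k\psi_k(x_k),\qquad\|\nabla F(z)\|^2=\sum_k\frac{e_k^2}{w_k}.\tag{4}$$

Since the entries of $Wx$ sum to zero, the Cauchy–Schwarz inequality gives

$$\|\nabla F(z)\|\ge\mu\,\Big|\sum_kw_k\psi_k(x_k)\Big|.\tag{5}$$

The coefficients $a_k,b_k$ will be independent random signs. By (2), a nearly stationary local output must stay close to its mean. A fixed point argument then chooses the law of the signs so that the right side of (5) is large near that mean.

### B. Separable updates via surrogate functions

Call an instance *smooth* if every $h_j$ is $H$-smooth for some $H$ known to all nodes. The round bounds will not depend on $H$, and Appendix G reduces the general case to this one.

Each level of the algorithm has parameters $\lambda\in(0,1)$ and $\theta\in(0,1/30]$, which determine

$$r=R_{\mathcal G}(\lambda),\quad\beta=512D\lambda,\quad\kappa=\frac{16DL\beta}{\theta^3},\quad N=\Big\lceil\max\Big\{2,\frac1\beta,\frac{DL+H}{\kappa}\Big\}\Big\rceil.\tag{6}$$

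*Path objective.* For $X=(x^1,\dots,x^N)$, set $x^0=z^0$ and $d^s=x^s-x^{s-1}$. Let $\nu_s=1/N$ for $s<N$ and $\nu_N=1$, and define

$$\Phi(X)=\sum_{s=1}^N\nu_sF(x^s)+\frac{\kappa N}{2}\sum_{s=1}^N\|d^s\|^2 .\tag{7}$$

In the variables $\sqrt{\nu_s}\,x_j^s$, this is again a smooth instance on $\mathcal G$ with the same $L$. Indeed, the losses $\sum_s\nu_sg_k(x^s_{\mathcal N_k})$ are $L$-smooth, and the remaining terms are convex, node-separable, and $(H+4\kappa N^2)$-smooth. Gradients of $\Phi$ are taken in these variables, so that

$$\|\nabla\Phi\|^2=\sum_s\|\nabla_{x^s}\Phi\|^2/\nu_s.$$

*Clusters.* Lemma 1 below provides probability vectors $p_i$, supported in $B_r(i)$, that vary slowly along edges. Each node $u$ privately draws a unit-rate Poisson process on $(0,\infty)$. Node $i$ gives a point $\tau$ of that process the score $p_i(u)/\tau$, and joins the cluster of the owner of its highest-scoring point.

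*Surrogate.* Call $k$ *cut* if $\mathcal N_k$ meets more than one cluster. For cut $k$, replace $g_k$ by

$$\tilde g_k(x)=g_k(z^0)+\langle\nabla g_k(z^0),x-z^0\rangle+\tfrac L2\|(x-z^0)_{\mathcal N_k}\|^2,$$

which satisfies

$$0\le\tilde g_k(x)-g_k(x)\le L\|(x-z^0)_{\mathcal N_k}\|^2.\tag{8}$$

Denote the resulting functions by $\tilde F$ and $\tilde\Phi$. The function $\tilde\Phi\ge\Phi$ is coercive and separates across clusters.

**Algorithm 1:** Solve$(F,z^0,i)$, with depth $I$ and parameters $(\lambda_i,\theta_i)$ from Appendix G.

1. If $i=I$, return one proximal gradient step from $z^0$ with step size $1/(DL)$.
2. Form clusters using fresh randomness and the parameters $(\lambda_i,\theta_i)$.
3. Minimize $\tilde\Phi$ globally within each cluster, breaking ties by a fixed rule. Call the result $\hat X$.
4. Compute $X=$ Solve$(\Phi,\hat X,i+1)$ and return $x^N$.

A node's cluster lies within $2r$ hops of it. The cluster's subproblem is determined by the data and cluster labels within $2r+2$ hops. Steps 2 and 3 therefore take $3r+2$ rounds.

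### C. Connections to existing works

- The lower bounds in [3], [4] restrict access to the losses through an oracle, and [4] concerns consensus problems on worst-case graphs. The difference between oracle-based models and LOCAL is discussed in [5]. Our lower bound lets nodes exchange entire functions and applies to each graph separately.
- The closest algorithmic work is [6]. It finds local optima of finite-label potential problems in polylogarithmically many rounds on bounded-degree graphs. Repeated clustering with increasingly conservative improvements appears there. That shared randomness can help with locally checkable problems was shown in [7].
- Property A is due to Yu [8], and $\lambda_{\mathcal G}$ is a dual form of Tessera's quantitative $L^2$ version [9]. Elek uses a similar separation argument in [10] and studies local algorithms on Property A classes in [11]. We claim no novelty for the graph estimates in Section IV.
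- The losses (3) are of the random-phase type used in pinning models [12]. Fixed point obstructions to agreement appear in replicable learning [13], and changing one input at a time is a classical consensus argument [14].
- The clustering adapts exponential clocks [15], [16]. The recursion is related to [17], [18], and the gradual transition at cluster boundaries to [19].

## IV. Escape Rates of Distributed Topologies

The following dual description is used both in the examples and in the algorithm.

**Lemma 1.** *(a) Suppose that nonzero vectors $\phi_i\in\mathbb R^K$, supported in $B_r(i)$, satisfy $\|\phi_i-\phi_j\|^2\le\lambda(\|\phi_i\|^2+\|\phi_j\|^2)$ on every edge. Then $\lambda_{\mathcal G}(r)\le\lambda$.*

*(b) There are probability vectors $p_i$, supported in $B_r(i)$, with $\|\sqrt{p_i}-\sqrt{p_j}\|^2\le2\lambda_{\mathcal G}(r)$ on every edge.*

A family of graphs has *Property A* if, for every $\delta>0$, there is one radius $r$ such that each graph in the family admits unit vectors $\phi_i$, supported in $B_r(i)$, with $\|\phi_i-\phi_j\|\le\delta$ on edges (cf. [9, Prop. 1.2]). By Lemma 1, this is equivalent to $\sup_{\mathcal G}\lambda_{\mathcal G}(r)\to0$.

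**Example 1 (arbitrary graphs).** If the diameter exceeds $2r$, put unit weights on a shortest path of length $2r+1$. A function supported in a ball of radius $r$ vanishes at one end of the path. Hence $f_i^2\le(2r+1)Q(f)$ along it, and

$$\lambda_{\mathcal G}(r)\ge\frac1{2(2r+1)^2}.$$

For an upper bound when $r\ge1$, let $\alpha=(\log K)/r$ and $\phi_i(u)=(e^{-\alpha\,\mathrm{dist}(i,u)}-1/K)_+$. On an edge,

$$|\phi_i(u)-\phi_j(u)|\le\alpha\big(\max\{\phi_i(u),\phi_j(u)\}+1/K\big).$$

Since $\|\phi_i\|^2+\|\phi_j\|^2\ge1/2\ge1/K$, Lemma 1(a) gives $\lambda_{\mathcal G}(r)\le4(\log K)^2/r^2$.

**Example 2 (grids).** The vectors $\phi_i(u)=(r-\mathrm{dist}(i,u))_+$ give

$$\lambda_{\mathcal G}(r)\le\frac4{r^2}\max_i\frac{|B_r(i)|}{|B_{r/2}(i)|}.$$

This is $O(r^{-2})$ on grids and tori of fixed dimension.

**Example 3 (subdivided expanders).** For all large even $M$, there are cubic graphs on $M$ vertices with a uniform spectral gap and diameter $O(\log M)$ [20]. Let $\mathcal G_{M,\ell}$ be obtained by replacing each edge with a path of length $\ell$, and use unit weights.

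Let $a$ be the mean of $f$ over the original vertices $v$. The spectral gap and Cauchy–Schwarz give $\sum_v(f_v-a)^2\le C\ell\,Q(f)$. A node $i$ on a path $P$ with end $v$ satisfies

$$(f_i-a)^2\le2(f_v-a)^2+2\ell\,Q_P(f),$$

where $Q_P$ is the part of $Q$ on $P$. Summing over nodes, and writing $\bar f$ for the $w$-weighted mean, we get

$$Q(f)\ge\gamma\|f-\bar f\|_w^2\quad\text{for all }f,\tag{9}$$

with $\gamma=c/\ell^2$.

A ball of radius $r$ meets at most $C2^{r/\ell}$ paths. For $r\le c\ell\log M$, it therefore carries at most half of the total weight. Any $f$ supported in it has $\|f-\bar f\|_w^2\ge\frac12\|f\|_w^2$, so $\lambda_{\mathcal G}(r)\ge c/\ell^2$ in this range.

## V. Complexity Analysis

### A. Preliminaries

Each node lies in at most $D$ neighborhoods, so $g$ is $DL$-smooth. The proximal gradient step $z^+$ from $z$, with step size $1/(DL)$, satisfies

$$F(z^+)\le F(z)-\tfrac{DL}2\|z^+-z\|^2,\qquad \vartheta(z^+)\le4D^2L^2\|z^+-z\|^2.$$

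Therefore

$$\vartheta(z^+)\le8DL\,\big(F(z)-F(z^+)\big).\tag{10}$$

In particular, $\mathsf T_{\mathcal G}(\epsilon)\le\mathrm{diam}(\mathcal G)$, since nodes that know the whole instance can all select the same best iterate.

Replacing $F(z)$ by $aF(z/b)$ multiplies both $L\Delta$ and the squared gradient by $a^2/b^2$. It thus suffices to prove a lower bound for one pair $(L,\Delta)$.

### B. Main results and proofs

**Theorem 1 (lower bound).** *Fix $\mathcal G$, $T$, and $L,\Delta>0$. For every $T$-round algorithm with private randomness, there is an instance with scalar variables, $h=0$, and gap at most $\Delta$ on which*

$$\mathbb E\|\nabla F(z)\|^2\ge\frac{\lambda_{\mathcal G}(T)}{100}\,L\Delta .$$

*Consequently, $\mathsf T_{\mathcal G}(\epsilon)\ge R_{\mathcal G}(100\epsilon)$.*

**Theorem 2 (upper bound).** *In the model of Section II, for every $\mathcal G$ and $0<\epsilon\le1/2$,*

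$$\mathsf T_{\mathcal G}(\epsilon)\le C\log\log(D/\epsilon)\;R_{\mathcal G}(c\epsilon/D^2).$$

*If $a>0$ and $R_{\mathcal G}(\lambda)\le A\lambda^{-a}$ for all $\lambda\in(0,1)$, then $\mathsf T_{\mathcal G}(\epsilon)\le C_aA(D^2/\epsilon)^a$, where $C_a$ depends only on $a$.*

**Theorem 3 (shared randomness).** *Suppose that some weights satisfy (9) with $0<\gamma\le1$, and that every ball of radius $T$ carries at most half of the total weight. For every $T$-round algorithm, even with unlimited shared randomness, there is an instance with scalar variables, $h=0$, and gap at most $\Delta$ on which*

$$\Pr\big[\|\nabla F(z)\|^2>\gamma L\Delta/700\big]\ge\frac1{16K}.$$

Together with Section IV, these theorems give the following consequences.

**Corollary 1.** *In the model of Section II, a bounded-degree family has $\sup_{\mathcal G}\mathsf T_{\mathcal G}(\epsilon)<\infty$ for all $\epsilon>0$ if and only if it has Property A. Moreover, for all sufficiently small $\epsilon$:*

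1. *On grids and tori of fixed dimension, $\mathsf T_{\mathcal G}(\epsilon)=\Theta(\min\{\epsilon^{-1/2},\mathrm{diam}(\mathcal G)\})$.*
2. *On the cubic expanders $\mathcal G_{K,1}$, $\mathsf T_{\mathcal G}(\epsilon)=\Theta(\log K)$.*
3. *For every $a\ge1/2$, some family of maximum degree three has $\sup_{\mathcal G}\mathsf T_{\mathcal G}(\epsilon)=\Theta(\epsilon^{-a})$.*
4. *For $\epsilon\ge1/K$, the worst case over graphs with at most $K$ nodes and maximum degree three is $\Theta(\epsilon^{-1/2}\log K)$.*

*The lower bounds in items 2 and 4 also hold with shared randomness if $\vartheta(z)\le\epsilon L\Delta$ must hold with probability greater than $1-1/(16K)$.*

The proof of Theorem 2 uses three lemmas. They concern one level of Algorithm 1 on a smooth instance, with the parameters (6) and the normalization $\inf F=0$. The first assigns each node a depth inside its cluster, with exactly the same law at all nodes.

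**Lemma 2.** *Jointly with the clusters, one can define variables $\xi_j$, each uniform on $[0,1]$, with the following property. Let $\overline\xi_k=\max_{j\in\mathcal N_k}\xi_j$. Let $\underline\xi_k=0$ if $k$ is cut, and $\underline\xi_k=\min_{j\in\mathcal N_k}\xi_j$ otherwise. Then $\mathbb E(\overline\xi_k-\underline\xi_k)^2\le\beta$.*

The second shows that one clustering nearly minimizes the path objective.

**Lemma 3.** *The point computed in Step 3 satisfies $\mathbb E[\Phi(\hat X)-\inf\Phi]\le10\theta\Delta$.*

The third transfers stationarity from a path to its endpoint.

**Lemma 4.** *Every path $X$ satisfies $\|\nabla F(x^N)\|\le3\sqrt{\kappa\Phi(X)}+2\|\nabla\Phi(X)\|$.*

Each level thus reduces the problem to one of the same form with a smaller gap. Appendices A–D prove the lemmas, and Appendices E–H prove the theorems and the corollary.

## VI. Conclusion

Without shared randomness, the escape rate governs how far a best-iterate guarantee can be strengthened to a guarantee for a single output. No size-independent guarantee of this kind exists on expanders, while on grids unlimited computation and message size improve the rate from $1/T$ to $1/T^2$. We do not know whether the factor $\log\log(1/\epsilon)$ is ever necessary. The complexity on a given graph with shared randomness and an expectation guarantee is also not determined here.

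## Appendix A: Proof of Lemma 1

(a) The function $f^u_i=\phi_i(u)$ is supported in $B_r(u)$. For any weights,

$$\sum_uQ(f^u)=\sum_{\{i,j\}\in\mathcal E}w_{ij}\|\phi_i-\phi_j\|^2\le\lambda\sum_u\|f^u\|_w^2 .$$

The last sum is positive, so (2) cannot hold with a larger constant.

(b) The claim is trivial if $\lambda_{\mathcal G}(r)=1$. Otherwise, fix $\lambda\in(\lambda_{\mathcal G}(r),1)$. Consider the convex cone in $\mathbb R^{\mathcal E}$ generated by the vectors

$$q(f)_{ij}=(f_i-f_j)^2-\lambda(f_i^2+f_j^2),$$

where $f$ is supported in a ball of radius $r$. If this cone missed the open negative orthant, a separating hyperplane would give nonzero weights $w\ge0$ satisfying (2). That would contradict $\lambda>\lambda_{\mathcal G}(r)$.

Hence there are $f^1,\dots,f^n$, with $f^t$ supported in some $B_r(u_t)$, such that $\sum_tq(f^t)$ is negative on every edge. Writing $v_i=(f_i^t)_t$, this says

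$$2\langle v_i,v_j\rangle>(1-\lambda)(\|v_i\|^2+\|v_j\|^2).$$

In particular, every $v_i$ is nonzero. Set $p_i(u)=\sum_{t:u_t=u}(f_i^t)^2/\|v_i\|^2$. By Cauchy–Schwarz,

$$\langle\sqrt{p_i},\sqrt{p_j}\rangle\ge\frac{\langle v_i,v_j\rangle}{\|v_i\|\|v_j\|}>1-\lambda .$$

Thus $\|\sqrt{p_i}-\sqrt{p_j}\|^2<2\lambda$. Let $\lambda\downarrow\lambda_{\mathcal G}(r)$ and use compactness. ∎

## Appendix B: Proof of Lemma 2

The reciprocals of the positive scores at node $i$ form a unit-rate Poisson process, whose points have independent owners with law $p_i$. Let $\alpha_i>\alpha_i'$ be the two highest scores, and put $\xi_i=1-\alpha_i'/\alpha_i$. The ratio of the first two arrival times of a Poisson process is uniform, so $\xi_i$ is uniform.

Fix an edge $\{i,j\}$, and define

$$\delta(u)=\frac{|p_i(u)-p_j(u)|}{\max\{p_i(u),p_j(u)\}},$$

with $0/0=0$. By Lemma 1(b),

$$\sum_u\max\{p_i(u),p_j(u)\}\,\delta(u)^2\le4\|\sqrt{p_i}-\sqrt{p_j}\|^2\le8\lambda .$$

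Let $\delta_{ij}$ be the largest value of $\delta$ among the owners of the two best points of $i$ and the two best points of $j$. Each of these four owners has law $p_i$ or $p_j$, so $\mathbb E\delta_{ij}^2\le32\lambda$.

Put $q=1-\delta_{ij}$. For each of the four points, its score at either node is at least $q$ times its score at the other. Hence $\alpha_j\ge q\alpha_i$ and $\alpha'_j\ge q\alpha'_i$, and likewise with $i$ and $j$ exchanged. It follows that

$$|\xi_i-\xi_j|\le1-q^2\le2\delta_{ij}.$$

If $i$ and $j$ are in different clusters, their best points differ. Then $\alpha_i'\ge q\alpha_j\ge q^2\alpha_i$, so $\xi_i\le2\delta_{ij}$.

Whether or not $k$ is cut, we obtain $\overline\xi_k-\underline\xi_k\le4\max_j\delta_{kj}$, where $j$ ranges over the neighbors of $k$. The second moment is at most $16\cdot32D\lambda=\beta$. ∎

## Appendix C: Proof of Lemma 3

The constant path has $\Phi\le2\Delta$. Fix any deterministic path $X$ with $\Phi(X)\le2\Delta$. We construct a random path $\tilde X$ with

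$$\mathbb E\,\tilde\Phi(\tilde X)\le\Phi(X)+10\theta\Delta.\tag{11}$$

Since $\Phi(\hat X)\le\tilde\Phi(\hat X)\le\tilde\Phi(\tilde X)$, taking the infimum over $X$ then proves the lemma.

*Stopping the path.* Let $U$ be uniform on $[0,\theta]$ and independent of everything else. It is used only in the analysis. For $1\le m\le N$, set $U_m=U+m\theta/N$, and define

$$t_j=|\{m:U_m\le\xi_j\}|,\qquad\tilde x_j^s=x_j^{\min(s,t_j)} .$$

All $t_j$ have the same law. A variable $t$ with this law satisfies $\Pr[t=0]\le2\theta$ and $\Pr[t=m]=\theta/N$ for $0<m<N$. Since $F\ge0$,

$$\mathbb EF(x^{\min(s,t)})\le F(x^s)+2\theta\Delta+\theta\Phi(X)\le F(x^s)+4\theta\Delta.\tag{12}$$

*Size of the mismatch.* Let

$$J_k=\{m:\underline\xi_k<U_m\le\overline\xi_k\},\qquad S_k=\sum_{m\in J_k}\|d^m_{\mathcal N_k}\|,\qquad\omega_k=\overline\xi_k-\underline\xi_k.$$

Then $|J_k|\le N\omega_k/\theta+1$. Conditionally on the Poisson processes, a given $m$ lies in $J_k$ with probability at most $\omega_k/\theta$. By Lemma 2 and $N\beta\ge1$,

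$$\mathbb E\big[|J_k|\mathbf 1\{m\in J_k\}\big]\le N\beta/\theta^2+1\le2N\beta/\theta^2 .$$

Cauchy–Schwarz and $\sum_m\|d^m\|^2\le4\Delta/(\kappa N)$ now give

$$2L\sum_k\mathbb ES_k^2\le2L\cdot\frac{2N\beta}{\theta^2}\cdot D\cdot\frac{4\Delta}{\kappa N}=\theta\Delta.\tag{13}$$

*Cancellation of first-order terms.* Fix $k$. In this paragraph, all vectors are restricted to $\mathcal N_k$. With $\chi_j^m=\mathbf 1\{t_j\ge m\}$, define

$$\begin{aligned}Z_m={}&g_k(\tilde x^m)-g_k(\tilde x^{m-1})-\chi_k^m\big[g_k(x^m)-g_k(x^{m-1})\big]\\&-\sum_{j\in\mathcal N_k}(\chi_j^m-\chi_k^m)\langle\nabla_jg_k(x^{m-1}),d_j^m\rangle .\end{aligned}$$

If the indicators $\chi_j^m$ agree on $\mathcal N_k$, then $Z_m=0$. Otherwise $m\in J_k$, and smoothness gives

$$Z_m\le L\|d^m\|\big(\|\tilde x^{m-1}-x^{m-1}\|+\|d^m\|\big)\le L\|d^m\|S_k .$$

The last step holds because every earlier increment missed by a node of $\mathcal N_k$ has its index in $J_k$.

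The final sum in the definition of $Z_m$ has mean zero, since $X$ is deterministic and the $t_j$ have a common law. Summing over $m\le s$ and taking expectations yields

$$\mathbb Eg_k(\tilde x^s)\le\mathbb Eg_k(x^{\min(s,t)})+L\,\mathbb ES_k^2 .$$

If $k$ is cut, then $\|\tilde x^s-z^0\|\le S_k$. By (8), replacing $g_k$ with its surrogate therefore adds at most $LS_k^2$.

*Summation.* We also have $\mathbb Eh_j(\tilde x_j^s)=\mathbb Eh_j(x_j^{\min(s,t)})$. Adding all terms and using (12) and (13), we obtain

$$\mathbb E\tilde F(\tilde x^s)\le F(x^s)+5\theta\Delta.$$

Stopping coordinates does not increase the second term of (7), and $\sum_s\nu_s<2$. This proves (11). ∎

## Appendix D: Proof of Lemma 4

Write $\Lambda=DL+H$, $\Phi=\Phi(X)$, $\rho=\|\nabla\Phi(X)\|$, $y_s=\nabla_{x^s}\Phi$, and $v_s=\kappa Nd^s$. From $F\ge0$ and (6),

$$\sum_s\|v_s\|^2\le2\kappa N\Phi,\qquad\Lambda\sum_s\|d^s\|^2\le2\Phi,\qquad\sum_{s<N}\|y_s\|^2\le\rho^2/N .$$

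Choose $t$ with $\|v_t\|^2\le2\kappa\Phi$. For $s<N$, differentiating (7) gives $v_{s+1}-v_s=\nabla F(x^s)/N-y_s$. Hence

$$\|v_{s+1}\|^2-\|v_s\|^2=\kappa\langle\nabla F(x^s),x^{s+1}-x^{s-1}\rangle-\langle y_s,v_s+v_{s+1}\rangle .$$

By smoothness, the first inner product is at most

$$F(x^{s+1})-F(x^{s-1})+\tfrac\Lambda2\big(\|d^s\|^2+\|d^{s+1}\|^2\big).$$

Summing over $t\le s<N$ gives

$$\|v_N\|^2\le2\kappa\Phi+\kappa\big[F(x^N)+F(x^{N-1})\big]+2\kappa\Phi+2\rho\sqrt{2\kappa\Phi}.$$

A nonnegative $\Lambda$-smooth function satisfies $\|\nabla F\|^2\le2\Lambda F$. Since $F(x^N)\le\Phi$, it follows that

$$F(x^{N-1})\le2F(x^N)+\Lambda\|d^N\|^2\le4\Phi.$$

Therefore $\|v_N\|^2\le9\kappa\Phi+2\rho\sqrt{2\kappa\Phi}\le(3\sqrt{\kappa\Phi}+\rho)^2$. Finally, $\nabla F(x^N)=y_N-v_N$ and $\|y_N\|\le\rho$. ∎

## Appendix E: Proof of Theorem 1

Assume that $\lambda=\lambda_{\mathcal G}(T)>0$, and take normalized weights satisfying (2) with $r=T$. Use (3) with $\mu=\lambda/4$ and $a_k,b_k\in\{-1,1\}$. The losses are $(1+\sqrt2\mu)$-smooth, and the gap is at most $(1+\sqrt2)\mu$. We may therefore take $L=1.36$ and $\Delta=2.42\mu$.

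If $\mathbb E\|\nabla F(z)\|^2=\infty$ on one of these finitely many instances, we are done. Assume otherwise. Let $\zeta_u$ consist of the signs and the random string of node $u$.

*Step 1: the outputs are square integrable.* Draw the signs uniformly. By (4), $Wx$ is square integrable. So is $x_i-x_j$ whenever $i$ and $j$ lie in one component of the positive-weight edges, since this difference is a linear function of $Wx$.

No such component lies in a ball of radius $T$, as its indicator would violate (2). Resampling one $\zeta_u$ thus leaves some output in each component unchanged. It therefore changes each $x_i$ by a square integrable amount. Resampling all nodes in turn shows that $x_i$ minus an independent copy is square integrable. By Fubini's theorem, so is $x_i$. This remains true conditionally on each sign pattern.

*Step 2: choice of the distribution.* Now draw the signs independently, with prescribed means in $[-1,1]$. Each $m_k=\mathbb Ex_k$ is a polynomial in these means. The map sending the vector of means to $(\cos m_k,\sin m_k)_k$ is thus a continuous self-map of a cube. By Brouwer's fixed point theorem, we can choose the means so that

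$$\mathbb Ea_k=\cos m_k,\qquad\mathbb Eb_k=\sin m_k\qquad\text{for all }k.$$

Then $\mathbb E\psi_k(m_k)=1$. Under this distribution, put $\rho^2=\mathbb E\|\nabla F(z)\|^2$ and $\sigma^2=\mathbb E\|x-m\|_w^2$. Since $\psi_k$ is $\sqrt2$-Lipschitz, (5) gives

$$\rho\ge\mu(1-\sqrt2\sigma).\tag{14}$$

*Step 3: locality bounds the variance.* Write $x-m=\sum_uY_u$, where

$$Y_u=\mathbb E[x\mid\zeta_1,\dots,\zeta_u]-\mathbb E[x\mid\zeta_1,\dots,\zeta_{u-1}].$$

The $\zeta_u$ are independent, and $x_i$ does not depend on $\zeta_u$ unless $i\in B_T(u)$. Hence $Y_u$ is supported in $B_T(u)$. By orthogonality of martingale differences and (2),

$$\mathbb E\langle Wx,x-m\rangle=\mathbb EQ(x-m)=\sum_u\mathbb EQ(Y_u)\ge\lambda\sum_u\mathbb E\|Y_u\|_w^2=\lambda\sigma^2 .$$

Using (4) and $|\psi_k|\le\sqrt2$, we get

$$\rho\sigma\ge\mathbb E\langle e,x-m\rangle\ge\lambda\sigma^2-\sqrt2\mu\sigma .$$

Thus $\sigma\le(\rho+\sqrt2\mu)/\lambda$. Substituting this into (14) gives $\rho\ge\mu/2-\sqrt2\rho/4$, and so

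$$\rho^2\ge\frac{\mu^2}{(2+1/\sqrt2)^2}>0.136\,\mu^2>\frac{\lambda L\Delta}{100}.$$

Some fixed sign pattern attains at least this average. ∎

## Appendix F: Proof of Theorem 3

Normalize the weights, and use (3) with $\mu=\gamma/20$ and $(a_k,b_k)=(\cos\varphi_k,\sin\varphi_k)$. Then $\psi_k(x)=\cos(x-\varphi_k)$, and we may take $L=1.05$ and $\Delta=2\mu$.

Start with all phases equal to zero. Visit the nodes cyclically, adding $\pi/8$ to one phase at each step. After $16K$ steps, the original instance returns. At step $t$, all phases are within $\pi/8$ of $\bar\varphi_t=\pi t/(8K)$.

Fix all the randomness, and suppose that the output has $\|\nabla F\|\le\mu/4$ on each of these instances. Let $x^t$ be the output at step $t$, and let $\bar x^t$ be its weighted mean. By (9) and (4),

$$\gamma\|x^t-\bar x^t\|_w^2\le\langle Wx^t,x^t-\bar x^t\rangle\le\tfrac54\mu\|x^t-\bar x^t\|_w,$$

so $\|x^t-\bar x^t\|_w\le1/16$. By (5),

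$$|\cos(\bar x^t-\bar\varphi_t)|\le\tfrac14+\tfrac1{16}+\tfrac\pi8<\tfrac1{\sqrt2}.$$

Thus $\bar x^t-\bar\varphi_t$ lies in a union of intervals of length $\pi/2$, separated by gaps of length $\pi/2$.

Consecutive outputs agree outside one ball of radius $T$, and hence on a set of weight at least $1/2$. This gives $|\bar x^{t+1}-\bar x^t|\le\sqrt2/8$. The sequence $\bar x^t-\bar\varphi_t$ therefore moves by less than $\pi/2$ per step and stays in one interval. But its total change is $-2\pi$, a contradiction.

So every choice of the randomness fails on at least one of the $16K$ instances, and some instance fails with probability at least $1/(16K)$. On failure, $\|\nabla F\|^2>\mu^2/16=\gamma L\Delta/672$. ∎

## Appendix G: Proof of Theorem 2

Normalize $\inf F=0$ for the analysis.

*Step 1: one level.* Say that an algorithm *attains* $\epsilon$ if, on every smooth instance, its output satisfies

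$$\mathbb E[F(z)-\inf F]\le3\Delta,\qquad\mathbb E\|\nabla F(z)\|^2\le\epsilon L\Delta .$$

By (10), one proximal gradient step attains $8D$ in two rounds.

Suppose that the recursive call in Step 4 of Algorithm 1 attains $\epsilon'$. Conditioning on $\hat X$ and applying Lemma 3, we get

$$\mathbb E\Phi(X)\le\inf\Phi+30\theta\Delta\le3\Delta,\qquad\mathbb E\|\nabla\Phi(X)\|^2\le10\theta\epsilon'L\Delta .$$

Since $F(x^N)\le\Phi(X)$, Lemma 4 and Minkowski's inequality show that the calling level attains the value $\epsilon$ given by

$$\sqrt\epsilon=500D\sqrt{\lambda/\theta^3}+7\sqrt{\theta\epsilon'}.\tag{15}$$

*Step 2: parameters.* Given $\epsilon_0\in(0,1/2]$, let

$$\epsilon_i=\epsilon_02^{(7/6)^i-1},\qquad\theta_i=\frac{\epsilon_i}{196\,\epsilon_{i+1}},\qquad\lambda_i=\frac{\epsilon_i\theta_i^3}{10^6D^2}=\frac{c\,\epsilon_0}{D^2}\,2^{(7/6)^i/2}.$$

With $\epsilon'=\epsilon_{i+1}$, both terms of (15) equal $\sqrt{\epsilon_i}/2$. Let $I$ be the first index with $\epsilon_I\ge8D$, so that $I\le C\log\log(D/\epsilon_0)$. For $i<I$, we have $\lambda_i<1$ and hence $R_{\mathcal G}(\lambda_i)\ge1$. By downward induction, Algorithm 1 attains $\epsilon_0$ in at most

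$$2+5\sum_{i<I}R_{\mathcal G}(\lambda_i)$$

rounds. Monotonicity of $R_{\mathcal G}$ gives the first bound of the theorem for smooth instances. The second follows because $\sum_i2^{-a(7/6)^i/2}$ converges.

*Step 3: non-smooth regularizers.* In two rounds, move the linear part of each $g_k$ at $z^0$ into the functions $h_j$. This leaves $F$ unchanged and ensures that $\nabla g(z^0)=0$.

Put $\epsilon_0=\epsilon/121$, $\alpha=\epsilon_0L$, and $\eta=\alpha/(2D^2L^2)$. Let

$$h_\eta(x)=\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2\eta}\Big\}$$

be the Moreau envelope, with minimizer $y=y(x)$. It is node-separable, convex, and $1/\eta$-smooth, and $\nabla h_\eta(x)=(x-y)/\eta\in\partial h(y)$. Define the smooth instance

$$\hat F(x)=g(x)+h_\eta(x)+\alpha\|x-z^0\|^2 .$$

Since $\|\nabla g(x)\|\le DL\|x-z^0\|$ and $\alpha\le DL$, smoothness and Young's inequality give

$$g(y)\le g(x)+\frac\alpha2\|x-z^0\|^2+\frac{\|x-y\|^2}{2\eta}.$$

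Hence

$$\hat F(x)\ge F(y)+\tfrac\alpha2\|x-z^0\|^2\ge0,\qquad\hat F(z^0)\le\Delta .$$

Run Algorithm 1 on $\hat F$ to obtain $x$, and output $y(x)$. We have $\mathbb E\|\nabla\hat F(x)\|^2\le\epsilon_0L\Delta$ and $\mathbb E\hat F(x)\le3\Delta$. The latter implies $\alpha^2\mathbb E\|x-z^0\|^2\le6\epsilon_0L\Delta$. Also,

$$\|x-y\|=\eta\|\nabla h_\eta(x)\|\le\eta\big(\|\nabla\hat F(x)\|+3DL\|x-z^0\|\big).$$

Therefore

$$\sqrt{\vartheta(y)}\le\|\nabla\hat F(x)\|+2\alpha\|x-z^0\|+DL\|x-y\|\le\tfrac32\|\nabla\hat F(x)\|+\tfrac72\alpha\|x-z^0\|.$$

As $\frac32+\frac72\sqrt6<11$, we obtain $\mathbb E\vartheta(y)\le\epsilon L\Delta$. ∎

## Appendix H: Proof of Corollary 1

By Theorems 1 and 2, the round complexity of a bounded-degree family is bounded for every $\epsilon$ exactly when $\sup_{\mathcal G}R_{\mathcal G}(\lambda)<\infty$ for every $\lambda>0$. By Lemma 1, this is Property A.

Item 1 follows from these theorems, Examples 1 and 2, and the diameter bound. Item 2 follows from Theorem 1, Example 3 with $\ell=1$, and the diameter bound.

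For item 3, take the graphs $\mathcal G_{M,\ell}$ with $\ell\ge1$ and $\log M=\Theta(\ell^{2a-1})$. Choosing $\ell$ to be a small multiple of $\epsilon^{-1/2}$ gives the lower bound $c\ell\log M=\Omega(\epsilon^{-a})$.

For the upper bound, fix $\lambda\in(0,1)$ and let $r=\lceil6/\sqrt\lambda\rceil$. If $\ell>2r$, a ball of radius $r$ contains at most one original vertex, and so has at most $3r+1$ nodes. Example 2 then gives $\lambda_{\mathcal G}(r)\le32/r^2\le\lambda$. If $\ell\le2r$, the diameter is $O(\lambda^{-a})$. In both cases $R_{\mathcal G}(\lambda)=O(\lambda^{-a})$, and the second part of Theorem 2 applies.

For item 4, Example 1 gives $R_{\mathcal G}(\lambda)\le4\lambda^{-1/2}\log K$, so Theorem 2 gives the upper bound. For the lower bound, use $\mathcal G_{M,\ell}$ with $\ell$ a small multiple of $\epsilon^{-1/2}$ and $M$ the largest even integer not exceeding $K/(2\ell)$. Then $M\ge c\sqrt K$, and Theorem 1 applies with Example 3.

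The weights of Example 3 also satisfy the hypotheses of Theorem 3 for $T\le c\ell\log M$. This proves the last assertion. ∎
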